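# A Short, Gap-Free Proof of the Approximation Bound for Laplacian Representations in Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Laplacian representations describe the states of a Markov Decision Process (MDP) through a few smooth features, usually learned by minimizing the Graph Drawing Objective (GDO). Giorgi, Olivieri, Jiang, Toni and Papini (2026) bounded the error of the best linear value function over such features in terms of the connectivity of the MDP and the residual $\epsilon$ of the objective. In this work, we prove their theorem with three short chains of inequalities, using only the spectral theorem, Cauchy–Schwarz and the invariance of the trace. The idea is to replace the projector onto the first $k$ eigenvectors with a filter whose weights decrease linearly to zero. The exact and learned subspaces then never need to be compared. The proof also strengthens the result: the factor $\sqrt{2\epsilon/(\lambda_{k+1}-\lambda_k)}$ becomes $\sqrt{\epsilon/\lambda_{k+1}}$, so no eigengap at $k$ is needed. The transition kernel is not required to be symmetric or reversible.

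## 1. Introduction

Evaluating a policy in a large MDP calls for a compact description of its value function. A classical choice is a linear combination of the first $k$ eigenvectors of the Laplacian of the transition graph (Mahadevan & Maggioni, 2007). Without a model of the graph, one learns features from trajectories by minimizing the GDO (Koren, 2003; Wu et al., 2019). The minimum is reached only up to some residual $\epsilon$, so a guarantee must account for both $k$ and $\epsilon$.

Giorgi et al. (2026, Theorem 3.3) gave such a guarantee for the average reward setting. In the notation recalled below, it reads

$$
\|v-\widehat v_k\|_\Phi\le \|\bar r\|_\Phi\sqrt{\frac{1}{\lambda_2\lambda_{k+1}}}+\|v\|_\Phi\sqrt{\frac{2\epsilon}{\lambda_{k+1}-\lambda_k}}. \tag{1}
$$

Their proof rests on nine lemmas. For the first term, it inverts $I-P$ on centered functions and applies a matrix inequality for the symmetric part of an inverse. For the second, it bounds the distance between two projectors through principal angles. The case $\lambda_k=\lambda_{k+1}$, where (1) says nothing, takes a further argument.

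**Our contribution.** We give a self-contained proof of a stronger form of (1). It treats the two terms as follows:

1. The truncation error follows by taking the inner product of the Poisson equation with $v$. No operator is inverted.
2. The estimation error follows by evaluating the trace of a linear filter in a basis that contains the learned features and the normalized least-squares residual. No distance or angle between subspaces appears.

Repeated eigenvalues need no special treatment. A three-state example shows that neither constant in the new bound can be lowered. Section 5 describes the origin of the ingredients, and Appendix A contains the complete proof.

## 2. Preliminaries

**Notation.** The state space $\mathcal S$ is finite, with $n=|\mathcal S|$. For the stationary distribution $\phi$ introduced below, let $\Phi=\operatorname{diag}(\phi)$, $\langle f,g\rangle_\Phi=f^\top\Phi g$ and $\|f\|_\Phi^2=\langle f,f\rangle_\Phi$. Orthogonality and adjoints always refer to this inner product. For self-adjoint $A$ and $B$, we write $A\preceq B$ if $\langle f,Af\rangle_\Phi\le\langle f,Bf\rangle_\Phi$ for all $f$.

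Recall that $\operatorname{tr}A=\sum_i\langle e_i,Ae_i\rangle_\Phi$ for every orthonormal basis $(e_i)$. Also, since $a^2\le a$ on $[0,1]$, diagonalizing $A$ gives

$$
\|Af\|_\Phi^2\le\langle f,Af\rangle_\Phi\qquad\text{whenever } 0\preceq A\preceq I. \tag{2}
$$

**Infinite-Horizon Average Reward MDP.** Fix a policy whose induced transition matrix $P$ is irreducible, and let $\phi>0$ be its stationary distribution. Let $r\in\mathbb R^n$ be the expected reward under the policy, and $\bar r=r-(\phi^\top r)\mathbf 1$ its centered version. The differential value function $v$ is the normalized solution of the Poisson equation:

$$
(I-P)v=\bar r,\qquad \langle v,\mathbf 1\rangle_\Phi=0. \tag{3}
$$

**The Graph Laplacian.** The adjoint of $P$ is $P^*=\Phi^{-1}P^\top\Phi$. As in Giorgi et al. (2026), the Laplacian is the self-adjoint matrix $L=I-(P+P^*)/2$. For every $f$,

$$
\langle f,Lf\rangle_\Phi=\langle f,(I-P)f\rangle_\Phi=\frac12\sum_{s,s'}\phi(s)P(s'|s)\big(f(s)-f(s')\big)^2, \tag{4}
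$$

where the last equality follows by expanding the square and using stationarity. By irreducibility, (4) vanishes exactly when $f$ is constant. Hence $L$ has an orthonormal eigenbasis $u_1=\mathbf 1,u_2,\dots,u_n$ with eigenvalues $0=\lambda_1<\lambda_2\le\dots\le\lambda_n$.

## 3. Approximation Error

Fix $1\le k<n$; for $k=n$ the features span $\mathbb R^n$ and there is no error to bound. Our assumptions are those of Giorgi et al. (2026).

**Assumption 3.1 ($\epsilon$-optimal GDO).** The learned features $\widehat u_1,\dots,\widehat u_k$ are orthonormal and satisfy

$$
\sum_{i=1}^k\langle\widehat u_i,L\widehat u_i\rangle_\Phi-\sum_{i=1}^k\lambda_i<\epsilon .
$$

**Assumption 3.2 (Linear least-squares oracle).** The approximation $\widehat v_k$ is the orthogonal projection of $v$ onto $\operatorname{span}(\widehat u_1,\dots,\widehat u_k)$.

### 3.1. Main Theorem

**Theorem 3.3.** *Under Assumptions 3.1 and 3.2,*

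$$
\|v-\widehat v_k\|_\Phi\le \|\bar r\|_\Phi\sqrt{\frac{1}{\lambda_2\lambda_{k+1}}}+\|v\|_\Phi\sqrt{\frac{\epsilon}{\lambda_{k+1}}}.
$$

Since $\lambda_{k+1}\ge\lambda_{k+1}-\lambda_k$, this implies (1).

Both terms come from a single self-adjoint filter $T$, defined on the eigenbasis by

$$
Tu_i=\max\Big\{0,\;1-\frac{\lambda_i}{\lambda_{k+1}}\Big\}\,u_i .
$$

We need three properties, each read directly from the eigenvalues:

$$
0\preceq T\preceq I,\qquad T\succeq I-\frac{L}{\lambda_{k+1}},\qquad \operatorname{tr}T=\sum_{i=1}^k\Big(1-\frac{\lambda_i}{\lambda_{k+1}}\Big). \tag{5}
$$

The filter serves only in the analysis. The next two lemmas bound how much it changes $v$, and how much it retains of a direction that the features miss.

### 3.2. Truncation Error

The Poisson equation limits the energy $\langle v,Lv\rangle_\Phi$, and a function of low energy is almost unchanged by $T$.

**Lemma 3.4.** *The value function satisfies*

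$$
\|v-Tv\|_\Phi^2\le\frac{\|\bar r\|_\Phi^2}{\lambda_2\lambda_{k+1}}.
$$

### 3.3. Estimation Error

Nearly optimal features account for almost all of the trace of $T$, which leaves little for any direction orthogonal to them.

**Lemma 3.5.** *Under Assumption 3.1, every unit vector $w$ orthogonal to $\widehat u_1,\dots,\widehat u_k$ satisfies*

$$
\|Tw\|_\Phi^2<\frac{\epsilon}{\lambda_{k+1}}.
$$

The theorem follows by taking $w$ in the direction of $v-\widehat v_k$.

## 4. Remarks on the Eigengap

Exchanging $u_k$ for $u_{k+1}$ raises the GDO by only $\lambda_{k+1}-\lambda_k$, yet it moves the projector onto the features by $1$ in operator norm. A useful bound on the distance between projectors must therefore involve the eigengap. The filter avoids this because the weight it gives to $u_i$, for $i\le k$, is proportional to $\lambda_{k+1}-\lambda_i$. This is exactly the amount by which the GDO increases when $u_i$ is exchanged for $u_{k+1}$.

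For a null eigengap, say $\lambda_h<\lambda_{h+1}=\dots=\lambda_{k+1}$ with $h<k$, Giorgi et al. (2026, Corollary A.1) prove (1) with $h$ in place of $k$ on the right-hand side. Theorem 3.3 implies this too, since $\lambda_{k+1}=\lambda_{h+1}\ge\lambda_{h+1}-\lambda_h$. Their bound for exact eigenvectors (their Lemma 3.4) follows by taking $\widehat u_i=u_i$ and letting $\epsilon\to0$.

## 5. Related Works

The setting, the bound (1) and its division into truncation and estimation errors are due to Giorgi et al. (2026). Theirs is the only earlier proof of (1) that we know. Bounding a spectral tail by the energy divided by $\lambda_{k+1}$ is standard: see Peng et al. (2015, Theorem 3.1) for clustering, and Chandrasekar & Machado (2026) for reward approximation. Testing an equation against its own solution and applying a Poincaré inequality, as we do for Lemma 3.4, is the classical energy estimate for elliptic equations.

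The closest results on the estimation error come from principal component analysis. Vu & Lei (2013) control the distance between subspaces through an excess trace and an eigengap. Reiß & Wahl (2020, Lemma 2.6) express the excess trace exactly as a sum weighted by differences of eigenvalues, and Giorgi et al. use an identity of the same kind for their Corollary A.1. Lemma 3.5 could also be deduced from that identity, so we claim no novelty for the trace estimate itself. To reach a subspace distance, these arguments replace the weights by a common lower bound, which introduces a gap (Reiß & Wahl, 2020, Eq. (2.21)). Our step is to keep the weights as a filter and to use the same filter for the truncation error. This makes both the identity and the subspace distance unnecessary.

The filter itself is also classical. It is a first-order Riesz mean (Hardy & Riesz, 1915), and positive parts of shifted matrices arise in the duality theory for the eigenvalue sums of Fan (1949); see Overton & Womersley (1993).

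In self-supervised learning, HaoChen et al. (2021) bound the downstream error of nearly optimal spectral features using eigenvalue gaps. Zhai et al. (2024) avoid such gaps by comparing traces instead of eigenspaces, and so anticipate the message of Section 4. Their bound concerns targets in a reproducing kernel Hilbert space induced by data augmentation and has a different form. Our proof invokes none of the results cited in this section.

## 6. An Exactly Solvable Example

A three-state chain, on which every quantity has a closed form, shows that the constants of Theorem 3.3 are optimal. The computation is in Appendix B.

**Proposition 6.1.** *Suppose that Theorem 3.3 holds for all instances with its two terms multiplied by absolute constants $c_1$ and $c_2$, respectively. Then $c_1\ge1$ and $c_2\ge1$.*

## 7. Conclusion

A linear spectral filter reduces the approximation bound for learned Laplacian representations to one energy estimate and one trace estimate. It also shows that nearly minimizing the GDO is enough for the guarantee, even when the objective does not identify the first $k$ eigenvectors. Any bound on the GDO residual of orthonormal features thus gives a bound on the value error with no dependence on $\lambda_{k+1}-\lambda_k$.

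## Appendix A. Proofs of Section 3

**Proof of Theorem 3.3.** We may assume $v\ne\widehat v_k$. Let $w=(v-\widehat v_k)/\|v-\widehat v_k\|_\Phi$. By Assumption 3.2, this unit vector is orthogonal to all the features, and hence to $\widehat v_k$. Self-adjointness of $T$ and Cauchy–Schwarz give

$$
\|v-\widehat v_k\|_\Phi=\langle w,v\rangle_\Phi=\langle w,v-Tv\rangle_\Phi+\langle Tw,v\rangle_\Phi\le\|v-Tv\|_\Phi+\|Tw\|_\Phi\|v\|_\Phi .
$$

Lemmas 3.4 and 3.5 bound the two terms. ∎

**Proof of Lemma 3.4.** Let $E=\langle v,Lv\rangle_\Phi$. Since $v$ is orthogonal to $u_1=\mathbf 1$, we have $\lambda_2\|v\|_\Phi^2\le E$. By (4), (3) and Cauchy–Schwarz,

$$
E=\langle v,\bar r\rangle_\Phi\le\|v\|_\Phi\|\bar r\|_\Phi\le\sqrt{E/\lambda_2}\;\|\bar r\|_\Phi ,
$$

so $E\le\|\bar r\|_\Phi^2/\lambda_2$. The claim follows because (2) and (5) give $\|(I-T)v\|_\Phi^2\le\langle v,(I-T)v\rangle_\Phi\le E/\lambda_{k+1}$. ∎

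**Proof of Lemma 3.5.** Extend $\widehat u_1,\dots,\widehat u_k,w$ to an orthonormal basis and compute $\operatorname{tr}T$ in it. Every summand is nonnegative because $T\succeq0$. Using in turn (2), this observation, (5) and Assumption 3.1,

$$
\begin{aligned}
\|Tw\|_\Phi^2\le\langle w,Tw\rangle_\Phi
&\le\operatorname{tr}T-\sum_{i=1}^k\langle\widehat u_i,T\widehat u_i\rangle_\Phi\\
&\le\sum_{i=1}^k\Big(1-\frac{\lambda_i}{\lambda_{k+1}}\Big)-\sum_{i=1}^k\Big(1-\frac{\langle\widehat u_i,L\widehat u_i\rangle_\Phi}{\lambda_{k+1}}\Big)
<\frac{\epsilon}{\lambda_{k+1}}. \qquad ∎
\end{aligned}
$$

## Appendix B. Proof of Proposition 6.1

For $a\in(0,1]$, consider the single-action MDP with transition matrix

$$
P=(1-a)\begin{pmatrix}1/2&1/2&0\\1/2&1/2&0\\0&0&1\end{pmatrix}+\frac a3\,\mathbf 1\mathbf 1^\top .
$$

This matrix is symmetric with positive entries, so the chain is ergodic, $\phi$ is uniform and $L=I-P$. The vectors

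$$
u_1=\mathbf 1,\qquad u_2=\tfrac1{\sqrt2}(1,1,-2)^\top,\qquad u_3=\sqrt{\tfrac32}\,(1,-1,0)^\top
$$

form an orthonormal eigenbasis of $L$, with eigenvalues $0$, $a$ and $1$. Take $r=au_2$, so that $v=u_2$, $\|v\|_\Phi=1$ and $\|\bar r\|_\Phi=a$.

Let $k=2$. For $t\in(0,1]$, choose $\widehat u_1=u_1$ and $\widehat u_2=\sqrt{1-t^2}\,u_2+t\,u_3$. Then $\|v-\widehat v_2\|_\Phi=t$, and Assumption 3.1 holds for every $\epsilon>t^2(1-a)$. Letting $\epsilon$ decrease to this value in the supposed bound gives

$$
t\le c_1\sqrt a+c_2\,t\sqrt{1-a}.
$$

The choice $a=t=1$ yields $c_1\ge1$. Letting $a\to0$ with any fixed $t$ yields $c_2\ge1$. ∎
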